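# A Short Proof of the Convergence Estimates for the Damped Additive Schwarz Method with Subdomain Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Badea (2022) estimated the convergence rate of the damped additive Schwarz method, with one damping parameter for each color of the subdomains, for variational inequalities in a reflexive Banach space. The functional is coercive, and its derivative is uniformly monotone of order $p$ and Hölder continuous of order $q-1$ on bounded sets. The convex set has a stable decomposition, the local problems are solved exactly, and the damping parameters are positive with sum at most one. We give a short proof of this theorem under the same hypotheses. It yields the same explicit constants, and also smaller ones. One convexity inequality, applied to the local problems and then to the global one, bounds the error of an iterate in terms of the sum of the local energy decreases. The damping parameters play no part in this bound. On a ball three times as large, the same argument recovers the sharper rates known from the work of Park and of Jiang, Park and Xu.

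**Keywords:** domain decomposition methods; damped additive Schwarz method; subdomain coloring; variational inequalities; convergence rate

## 1. Introduction

The theory of Schwarz methods for linear problems is presented in [1], and damped additive iterations for linear systems are studied in [2]. An additive method for variational inequalities in Hilbert spaces was analyzed in [3]. In reflexive Banach spaces, convergence rates were obtained by Tai and Xu [4] for unconstrained convex minimization and by Badea [5] for constrained minimization. For the unconstrained multiplicative method in Hilbert spaces, the argument of [4] was simplified in [6].

In [7, Theorem 1], Badea gave explicit error estimates for the additive method in which each color of the subdomains has its own damping parameter. His proof linearizes the functional at an auxiliary point, extrapolated beyond the new iterate, and tests the local inequalities with functions built from the damping parameters. All the corrections then interact, and the weights must be carried through several Hölder inequalities.

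The simplest earlier analysis that we know is due to Park [8], who interpreted additive Schwarz methods as gradient methods. It was refined by Lee and Park [9] and by Jiang, Park and Xu [10]. It compares the corrections with a decomposition of a fraction $t$ of the error and then minimizes over $t\in[0,1]$. The restriction $t\le1$ leads to two regimes, which are treated separately. The framework of [8,10] also covers nonsmooth terms and inexact solvers, and it gives a better sublinear exponent. Its estimates have a different form from those of [7], whose constants would require a further argument.

In this paper, we prove [7, Theorem 1] in full, with no auxiliary point, no parameter to optimize and no separation of regimes. The key observation is that the term created by the constraint in a local problem is at most the energy decrease in that same problem. It can therefore be kept, and there is no need to cancel it by extrapolation. Each subspace is treated on its own, and the damping enters only through Jensen's inequality.

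Several ingredients come from earlier work. The use of Jensen's inequality, the bound of a correction by its energy decrease, and the comparison of local and global derivatives are in [4,5,7]. The functional is linearized at the old iterate in [8–10] as well. The norm of the error is eliminated by a standard device (see [6, Lemma 2.5], for instance). The final scalar recurrence is that of [4, Lemma 3.2], which we reprove in two lines. For multiplicative methods with quadratic energies, a constraint term is absorbed into the energy decrease in a related way in [11, Proposition 3.4]. Our contribution is the short route to Badea's theorem through inequalities (16) and (18) below.

Section 2 contains the abstract framework, the theorem and its proof, followed by a supplement on the sharper rates. In Section 3, we write the resulting constants for finite element spaces.

## 2. General Convergence Result

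Let $V$ be a reflexive Banach space and $K\subset V$ a nonempty closed convex set. Let $F:V\to\mathbb R$ be Gâteaux differentiable and, if $K$ is unbounded, coercive on $K$. We fix $p\ge q>1$ and assume that for every $M>0$ there are $\alpha_M,\beta_M>0$ such that

$$
\alpha_M\|v-w\|^p\le\langle F'(v)-F'(w),v-w\rangle,\qquad
\|F'(v)-F'(w)\|_{V'}\le\beta_M\|v-w\|^{q-1} \tag{1}
$$

whenever $\|v\|,\|w\|\le M$. Since

$$
F(v)-F(w)-\langle F'(w),v-w\rangle=\int_0^1\langle F'(w+t(v-w))-F'(w),v-w\rangle\,dt,
$$

the first condition in (1) gives

$$
F(v)-F(w)\ge\langle F'(w),v-w\rangle+\frac{\alpha_M}{p}\|v-w\|^p,\qquad \|v\|,\|w\|\le M. \tag{2}
$$

In particular, $F$ is strictly convex and weakly lower semicontinuous. Hence it has a unique minimizer on each nonempty closed convex subset of $K$, and this minimizer is characterized by the corresponding variational inequality [12, Chapter II]. The problem to be solved is

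$$
u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{3}
$$

Let $V_1,\dots,V_{m_c}$ be closed subspaces of $V$, one for each color. Let $V_{ij}\subset V_i$, $j\in I_i$, be finitely many closed subspaces, one for each subdomain of color $i$. The two assumptions below are those of [7].

**Assumption 1.** *We have $V_i=\bigoplus_{j\in I_i}V_{ij}$. For $v\in K$ and $v_{ij}\in V_{ij}$, the point $v+\sum_jv_{ij}$ lies in $K$ exactly when all the points $v+v_{ij}$ do. Moreover,*

$$
\langle F'(v+v_{ij}),v_{ik}\rangle=\langle F'(v),v_{ik}\rangle\quad\text{for }v\in V,\ v_{ij}\in V_{ij},\ v_{ik}\in V_{ik},\ j\ne k. \tag{4}
$$

We fix $s$ with $p/(p-q+1)\le s\le p$. Thus $s>1$, and $s=2$ if $p=q=2$.

**Assumption 2.** *There is $C_0>0$ such that, for all $v,w\in K$, one can find $v_i\in V_i$ with*

$$
v-w=\sum_{i=1}^{m_c}v_i,\qquad w+v_i\in K,\qquad\sum_{i=1}^{m_c}\|v_i\|^s\le C_0^s\|v-w\|^s.
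$$

By Hölder's inequality, such a decomposition satisfies

$$
\sum_{i=1}^{m_c}\|v_i\|\le A\|v-w\|,\qquad A=C_0m_c^{(s-1)/s}. \tag{5}
$$

We choose damping parameters $\varrho_i>0$ with $\varrho=\sum_i\varrho_i\le1$ and write $\varrho_{\min}=\min_i\varrho_i$. At an iterate $u^n$, a vector $v$ is called *admissible* if $u^n+v\in K$.

**Algorithm 1.** *Choose $u^0\in K$. Given $u^n\in K$, find for all $i$ and $j\in I_i$ the admissible $w_{ij}^{n+1}\in V_{ij}$ such that*

$$
\langle F'(u^n+w_{ij}^{n+1}),v_{ij}-w_{ij}^{n+1}\rangle\ge0\quad\text{for all admissible }v_{ij}\in V_{ij}, \tag{6}
$$

*and set $u^{n+1}=u^n+\sum_i\varrho_i\sum_{j\in I_i}w_{ij}^{n+1}$.*

**Algorithm 2.** *Choose $u^0\in K$. Given $u^n\in K$, find for all $i$ the admissible $w_i^{n+1}\in V_i$ such that*

$$
\langle F'(u^n+w_i^{n+1}),v_i-w_i^{n+1}\rangle\ge0\quad\text{for all admissible }v_i\in V_i, \tag{7}
$$

*and set $u^{n+1}=u^n+\sum_i\varrho_iw_i^{n+1}$.*

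Algorithm 2 is well defined. Indeed, $u^n+w_i^{n+1}$ is the minimizer of $F$ on $K\cap(u^n+V_i)$, and

$$
u^{n+1}=(1-\varrho)u^n+\sum_i\varrho_i(u^n+w_i^{n+1}) \tag{8}
$$

is a convex combination of points of $K$.

**Remark 1.** *Under Assumption 1, the two algorithms have the same iterates. The sum $w_i^{n+1}=\sum_jw_{ij}^{n+1}$ is admissible, and every admissible $v_i\in V_i$ has admissible components $v_{ij}$. By repeated use of (4), the sum over $j$ of the inequalities (6) is (7). Assumption 1 has no other role.*

The following is [7, Theorem 1], with the last assertion added.

**Theorem 1.** *Let $V$, $K$ and $F$ be as above, and let Assumption 2 hold. Let $u$ solve (3), let $u^n$ be given by Algorithm 2, and put $e_n=F(u^n)-F(u)$. Then $u$, all $u^n$ and all $u^n+w_i^{n+1}$ lie in a ball $\|v\|\le M$. For any such $M$, with $a=\alpha_M/p$ and $A$ as in (5), the following estimates hold for all $n\ge0$.*

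*(i) If $p=q=2$, then*

$$
a\|u^n-u\|^2\le e_n\le\Big(\frac{C_1}{C_1+1}\Big)^ne_0, \tag{9}
$$

*where*

$$
C_1=\frac{1-\varrho_{\min}}{\varrho_{\min}}+\frac{\beta_M\varrho\,(1+A)}{a\,\varrho_{\min}^2}+\frac{\beta_M^2A^2\varrho}{a^2\varrho_{\min}^2}. \tag{10}
$$

*(ii) If $p>q$, then*

$$
a\|u^n-u\|^p\le e_n\le\frac{e_0}{\Big[1+nC_2\,e_0^{\frac{p-q}{q-1}}\Big]^{\frac{q-1}{p-q}}}, \tag{11}
$$

*where*

$$
C_2=\frac{p-q}{(p-1)e_0^{\frac{p-q}{q-1}}+(q-1)C_3^{\frac{p-1}{q-1}}}, \tag{12}
$$

$$
C_3=\frac{1-\varrho_{\min}}{\varrho_{\min}}e_0^{\frac{p-q}{p-1}}
+\frac{\beta_M\varrho^{\frac{(p-1)q}{p}}(1+A)}{a^{q/p}\varrho_{\min}^q}e_0^{\frac{p-q}{p(p-1)}}
+\Big(\frac{\beta_MA}{\varrho_{\min}^{q-1}}\Big)^{\frac p{p-1}}\frac{\varrho^{q-1}}{a^{\frac q{p-1}}}. \tag{13}
$$

*Moreover, in both (10) and (13), the second term can be deleted and the third divided by $(\varrho/\varrho_{\min})^{q-1}$.*

**Proof.** Put $\theta=\frac{q-1}{p-1}\in(0,1]$ and $B=\big(\beta_M^pA^p/a^q\big)^{1/(p-1)}$. In both cases, the reduced constant of the last assertion is

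$$
C_*=\frac{1-\varrho_{\min}}{\varrho_{\min}}\,e_0^{1-\theta}+\frac{B}{\varrho_{\min}^{\theta}}, \tag{14}
$$

where $e_0^{1-\theta}=1$ if $\theta=1$. Since $\varrho\ge\varrho_{\min}$, it suffices to prove the estimates with an arbitrary $C\ge C_*$ in place of $C_1$ or $C_3$. For a given $n$, we write

$$
w_i=w_i^{n+1},\qquad D_i=F(u^n)-F(u^n+w_i)\ge0,\qquad D=\sum_iD_i,\qquad d=e_n-e_{n+1}.
$$

*Step 1: the damping.* Jensen's inequality applied to (8) gives

$$
d\ge\sum_i\varrho_iD_i\ge\varrho_{\min}D\ge0. \tag{15}
$$

Hence $u$, $u^n$ and $u^n+w_i$ lie in the bounded set $\{v\in K:F(v)\le F(u^0)\}$, so $M$ exists. The bound $a\|u^n-u\|^p\le e_n$ follows from (2) and (3).

*Step 2: the error in terms of $D$.* For every admissible $v_i\in V_i$, inequalities (2) and (7) give

$$
D_i\ \ge\ a\|w_i\|^p-\langle F'(u^n+w_i),w_i\rangle\ \ge\ a\|w_i\|^p-\langle F'(u^n+w_i),v_i\rangle. \tag{16}
$$

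Taking $v_i=0$, we get $a\|w_i\|^p\le D$. Therefore, by (1),

$$
g:=\max_i\|F'(u^n+w_i)-F'(u^n)\|_{V'}\le\beta_M(D/a)^{(q-1)/p}. \tag{17}
$$

Now let $u-u^n=\sum_iv_i$ be given by Assumption 2, and put $r=\|u-u^n\|$. By (2), (16) and (5),

$$
e_n+ar^p\ \le\ -\sum_i\langle F'(u^n),v_i\rangle\ \le\ \sum_i\big(D_i+g\|v_i\|\big)\ \le\ D+Agr. \tag{18}
$$

The difference $Agr-ar^p$ can be positive only when $r<(Ag/a)^{1/(p-1)}$. Consequently, using (17),

$$
e_n\le D+Ag\,(Ag/a)^{1/(p-1)}\le D+BD^{\theta}. \tag{19}
$$

*Step 3: the rates.* We subtract $d$ from (19) and use $D\le d/\varrho_{\min}$ and $d\le e_0$. This yields

$$
e_{n+1}\le\frac{1-\varrho_{\min}}{\varrho_{\min}}\,d+\frac{B}{\varrho_{\min}^\theta}\,d^{\theta}\le C\,(e_n-e_{n+1})^{\theta}. \tag{20}
$$

If $\theta=1$, then $e_{n+1}\le\frac{C}{C+1}e_n$, which proves (i).

If $\theta<1$, put $\gamma=1/\theta-1$ and suppose that $e_{n+1}>0$. The convex functions $t^{-\gamma}$ and $t^{1+\gamma}$ lie above their tangents at $e_n$. Together with (20), this gives

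$$
e_{n+1}^{-\gamma}-e_n^{-\gamma}\ \ge\ \frac{\gamma d}{e_n^{1+\gamma}}\ \ge\ \frac{\gamma d}{e_{n+1}^{1+\gamma}+(1+\gamma)e_n^\gamma d}\ \ge\ \frac{\gamma}{C^{1+\gamma}+(1+\gamma)e_0^\gamma}. \tag{21}
$$

Since $\gamma=\frac{p-q}{q-1}$, the last expression is (12) with $C$ in place of $C_3$. Summation gives $e_n^{-\gamma}\ge e_0^{-\gamma}+nC_2$ whenever $e_n>0$, and this is (11). If $e_n=0$, there is nothing to prove. $\square$

**Remark 2.** *(1) The simplification is in Step 2, where neither $u^{n+1}$ nor the damping parameters occur. In [7], the constraint term $-\langle F'(u^n+w_i),w_i\rangle$ is cancelled by linearizing at $u^n+\varrho_{\min}^{-1}\sum_i\varrho_iw_i$. Passing from that point back to $u^n$ produces the second terms of (10) and (13). In (16), the constraint term is simply bounded by $D_i$.*

*(2) Compared with [8,10], the proof needs no variational characterization of the additive step, no upper Taylor bound for $F$, and no minimization over a step length. The single inequality (19) holds for large and small errors alike.*

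The proof of Theorem 1 is complete, and nothing below is needed for it. We now show that the same argument reaches the sharper rates obtained by the gradient approach. The factor in (i) below has the form found for randomized methods in [10, Theorem 3.12], and the exponent in (ii) is that of [8, Theorem 4.8]. We replace (17) by the classical cocoercivity estimate of Baillon–Haddad type (see [13], for instance), whose proof we include.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $M$ be such that $u$, all $u^n$ and all $u^n+w_i^{n+1}$ have norm at most $M/3$.*

*(i) If $p=q=2$, then*

$$
e_n\le\Big(1-\varrho_{\min}\min\Big\{1,\frac{\alpha_M}{\beta_MC_0^2}\Big\}\Big)^ne_0.
$$

*(ii) If $p>q$, then $e_n\le e_0(1+cn)^{-p(q-1)/(p-q)}$ for some $c>0$ independent of $n$.*

**Proof.** We keep the previous notation and put

$$
g_i=\|F'(u^n+w_i)-F'(u^n)\|_{V'},\qquad\lambda_i=-\langle F'(u^n+w_i),w_i\rangle,\qquad\lambda=\sum_i\lambda_i.
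$$

By (7) and (16), $0\le\lambda_i\le D_i$. If $\|z\|\le\|w_i\|$, then $\|u^n+z\|\le M$. Convexity and integration of the second condition in (1) give

$$
F(u^n+w_i)+\langle F'(u^n+w_i),z-w_i\rangle\le F(u^n+z)\le F(u^n)+\langle F'(u^n),z\rangle+\frac{\beta_M}{q}\|z\|^q,
$$

and so

$$
\langle F'(u^n+w_i)-F'(u^n),z\rangle-\frac{\beta_M}{q}\|z\|^q\le D_i-\lambda_i.
$$

We take the supremum over all $z$ of norm $(g_i/\beta_M)^{1/(q-1)}$, a number which is at most $\|w_i\|$ by (1). The result is

$$
\frac{q-1}{q}\,\beta_M^{-1/(q-1)}g_i^{q/(q-1)}\le D_i-\lambda_i. \tag{22}
$$

In case (i), (22) gives $\sum_ig_i^2\le2\beta_M(D-\lambda)$. By (7), we may use $\lambda_i+g_i\|v_i\|$ in place of $D_i+g\|v_i\|$ in (18). The Cauchy–Schwarz inequality and Assumption 2 then give

$$
e_n\le\lambda+C_0r\sqrt{2\beta_M(D-\lambda)}-\frac{\alpha_M}{2}r^2
\le\lambda+\frac{\beta_MC_0^2}{\alpha_M}(D-\lambda)
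\le\max\Big\{1,\frac{\beta_MC_0^2}{\alpha_M}\Big\}D,
$$

and the claim follows from (15).

In case (ii), (22) gives $g\le\beta_M^{1/q}\big(qD/(q-1)\big)^{(q-1)/q}$. Using this in place of (17), we obtain (19) with another constant $B$ and with $\theta=\frac{p(q-1)}{q(p-1)}<1$. Inequalities (20) and (21) follow as before, now with $\gamma=1/\theta-1=\frac{p-q}{p(q-1)}$. Summation of (21) proves the claim. $\square$

## 3. Convergence Rates in Finite Element Spaces

Let $V$ be the space of continuous piecewise linear functions that vanish on the boundary, on a shape-regular simplicial mesh of a bounded polyhedral domain in dimension at most three. We give $V$ the $H^1$ norm and take $K=\{v\in V:\varphi\le v\le\psi\}$, where $\varphi,\psi\in V$ and $\varphi\le\psi$. The domain is covered by overlapping subdomains made of mesh elements, and subdomains of the same color are disjoint. The space $V_i$ consists of the functions that vanish outside the union $\Omega_i$ of the subdomains of color $i$.

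Suppose that the sets $\Omega_i$ carry a $C^1$ partition of unity $(\chi_i)$ with $|\nabla\chi_i|\le1/\delta$. It is shown in [7, Section 3] that the nodal interpolants of $\chi_i(v-w)$ satisfy Assumption 2 with $s=2$ and

$$
C_0^2=c_0\Big(1+\frac{m_c}{\delta^2}\Big),
$$

where $c_0$ does not depend on the mesh size or on the decomposition. We quote this fact only for the present illustration.

Let $F$ satisfy (1) with $p=q=2$, and let $\varrho_i=1/m_c$ for all $i$. By Theorem 1, estimate (9) holds with

$$
C_*=m_c-1+4c_0\frac{\beta_M^2}{\alpha_M^2}\,m_c^2\Big(1+\frac{m_c}{\delta^2}\Big)
$$

in place of $C_1$. The corresponding term of (10) has $m_c^3$ in place of $m_c^2$. With $M$ as in Theorem 2, the energy error is multiplied at each step by at most

$$
1-\frac1{m_c}\min\Big\{1,\frac{\alpha_M}{c_0\beta_M(1+m_c/\delta^2)}\Big\}.
$$

As in [7], these bounds depend on the decomposition only through $m_c$ and $\delta$.
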